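# A SHORT PROOF OF HAN'S SUPERLINEAR CONVERGENCE THEOREM FOR VARIABLE METRIC ALGORITHMS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of Han's theorem on the local Q-superlinear convergence of the primal-dual iterates of sequential quadratic programming with rank-two secant updates. The hypotheses are Han's: the Jacobian uniqueness condition, second derivatives that are Lipschitz at the solution, his condition on the scaling vector of the update, and a good starting point and symmetric starting matrix. Powell's symmetric update is covered, and so is the Davidon-Fletcher-Powell update when the Hessian of the Lagrangian is positive definite at the solution. The proof rests on the fact that, in a suitable orthonormal basis, the update changes only one row and one column of the Hessian error. This leads to a single inequality that keeps the iterates near the solution and shows that the ratios of successive errors are square summable.

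## 1. Introduction

We consider the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

where $x\in R^n$. Its Lagrangian is $L(x,u)=f(x)+u^Tg(x)$.

Han [8] studied the method that solves P through a sequence of quadratic programs, with the Hessian of $L$ replaced by a variable metric estimate. His main result [8, Theorem 5.2] says that, near a regular Kuhn-Tucker pair and with a good initial estimate, the method converges Q-superlinearly for a family of rank-two updates. We prove this theorem and its two corollaries from two elementary lemmas. Only the mean value inequality and basic linear algebra are taken for granted.

Section 2 describes the algorithm and the earlier proofs. Section 3 estimates the error after one quadratic program. Section 4 treats the updates and proves the theorem. Section 5 contains comments, including an example showing that the starting matrix must be symmetric.

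We write $z=(x,u)$ for a vector in $R^{n+m}$, and superscripts index the iterates. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm. A sequence $\{z^k\}$ converges Q-superlinearly to $z^*$ if $\|z^{k+1}-z^*\|=\theta_k\|z^k-z^*\|$ with $\theta_k\to0$.

## 2. The algorithm

For a point $x$ and a symmetric matrix $H$, let $Q(x,H)$ be the quadratic program

$$\min_s\ \nabla f(x)^Ts+\tfrac12 s^THs\quad\text{s.t.}\quad g_i(x)+\nabla g_i(x)^Ts\le0,\quad i=1,\dots,m.$$

**Definition 2.1:** Following [8], we call $\bar z=(\bar x,\bar u)$ a *z-solution* of $Q(x,H)$ if $(\bar x-x,\bar u)$ is a Kuhn-Tucker pair of that program. □

**Algorithm**

*Step 1.* Choose $z^0=(x^0,u^0)$ and a symmetric matrix $H_0$, and put $k=0$.

*Step 2.* Let $z^{k+1}$ be a z-solution of $Q(x^k,H_k)$ closest to $z^k$.

*Step 3.* Form
$$s^k=x^{k+1}-x^k,\qquad y^k=\nabla_xL(x^{k+1},u^{k+1})-\nabla_xL(x^k,u^{k+1}).$$
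If $s^k\ne0$, compute $H_{k+1}$ by the update (4.1) below. Otherwise put $H_{k+1}=H_k$. Increase $k$ and return to Step 2. □

A stopping test would only truncate the sequence, so we omit it.

Han's analysis follows the unconstrained theory of Broyden, Dennis and Moré [4] and Dennis and Moré [6], and it has four stages:

1. a "bounded deterioration" estimate for the update;
2. an induction that gives linear convergence;
3. a summation showing that $H_k$ becomes accurate along $s^k$;
4. a criterion that converts this accuracy into a superlinear rate.

It uses ten auxiliary results, three of them quoted without proof.

Parts of this route have since been shortened or generalized. The reduction of the subproblem to a linear system is now standard [13, 2], and our Section 3 is a version of it. Stoer and Tapia [15] gave a short derivation of a criterion for superlinear convergence, and Bonnans [3] obtained criteria under weaker regularity assumptions. Such criteria must still be verified for each update.

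For the updates, the most direct arguments we know are those of Kelley [10] and Jin and Mokhtari [9] for unconstrained problems. They compare the actual update with an ideal one, which projects the Hessian error orthogonally to the step, and they estimate the difference. They then establish linear convergence, and afterwards the superlinear rate.

We depart from this scheme in two ways. First, we split the Hessian error along the scaling vector of the update instead of along the step. The complementary block is then exactly unchanged, so there is no ideal update to compare with. Second, the four stages are replaced by the single inequality (4.5).

Several ingredients are borrowed. The weighted Frobenius norm and condition (4.4) come from [4], and the two properties of the update in (4.2) are classical (see [7]). The lower bound used in Lemma 4.1 is the inequality of [9, Lemma 3.3]. Lin, Ye and Zhang [12] track a squared Frobenius error for Broyden's method. Kumada, Marumo and Takeda [11] add a distance term to a matrix error to obtain a decreasing potential for a variant of BFGS. Errors of second order, as in our (4.7), appear in An's analysis [1] of BFGS with the potential of Byrd and Nocedal [5]. We have not found Lemma 4.1 applied along the scaling vector, or inequality (4.5), in earlier work.

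## 3. A Local Convergence Estimate

Fix a Kuhn-Tucker pair $z^*=(x^*,u^*)$ of P, and put
$$A=\nabla_{xx}L(z^*),\qquad I=\{i:g_i(x^*)=0\}.$$
We make the two assumptions of [8].

**(A1)** *Jacobian uniqueness.*

(i) $u_i^*>0$ for $i\in I$.

(ii) The vectors $\nabla g_i(x^*)$, $i\in I$, are linearly independent.

(iii) $d^TAd>0$ for every $d\neq0$ orthogonal to all of these vectors.

**(A2)** Each of the functions $h=f,g_1,\dots,g_m$ is twice differentiable near $x^*$, and $\|\nabla^2h(x)-\nabla^2h(x^*)\|$ is at most a constant times $\|x-x^*\|$ there.

All $O(\cdot)$ estimates below hold for points sufficiently near $z^*$ and matrices $H$ sufficiently near $A$. Their constants depend only on the problem and, in Section 4, on the fixed data $M$ and $\mu$.

By (A2) we have $\nabla_{xx}L(z)-A=O(\|z-z^*\|)$. The mean value inequality therefore gives

$$\|\nabla_xL(\bar x,\bar u)-\nabla_xL(x,\bar u)-A(\bar x-x)\|=O\big(\|x-x^*\|+\|\bar z-z^*\|\big)\,\|\bar x-x\|.\tag{3.1}$$

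**Lemma 3.1:** Assume (A1) and (A2). If $z=(x,u)$ is sufficiently close to $z^*$ and the symmetric matrix $H$ is sufficiently close to $A$, then $Q(x,H)$ has exactly one z-solution $\bar z$ closest to $z$. With $s=\bar x-x$, it satisfies

$$\|\bar z-z^*\|\le\tfrac12\|x-x^*\|,\tag{3.2}$$

$$\|\bar z-z^*\|=O\big(\|(H-A)s\|+\|x-x^*\|^2\big).\tag{3.3}$$

**Proof:** By continuity and (A1)(i), there is $\rho>0$ such that, whenever $z$ and $\bar z$ lie within $\rho$ of $z^*$,
$$\bar u_i>0\quad(i\in I),\qquad g_i(x)+\nabla g_i(x)^T(\bar x-x)<0\quad(i\notin I).$$
For such points, $\bar z$ is a z-solution if and only if

$$\begin{aligned}\nabla_xL(x,\bar u)+H(\bar x-x)&=0,\\ g_i(x)+\nabla g_i(x)^T(\bar x-x)&=0\quad(i\in I),\\ \bar u_i&=0\quad(i\notin I).\end{aligned}\tag{3.4}$$

This is a square linear system in $\bar z$, and its matrix depends continuously on $(x,H)$. The matrix is nonsingular at $(x^*,A)$. Indeed, a null vector $(d,w)$ has $w_i=0$ for $i\notin I$, $\nabla g_i(x^*)^Td=0$ for $i\in I$, and $Ad+\sum_{i\in I}w_i\nabla g_i(x^*)=0$. Hence $d^TAd=0$, so $d=0$ by (iii), and then $w=0$ by (ii).

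Near $(x^*,A)$, the system thus has a unique solution $\bar z$, and $\|\bar z-z^*\|$ is at most a constant times the residual that $z^*$ leaves in (3.4). By (3.1) with $z^*$ in place of $\bar z$, the first residual is $(A-H)(x-x^*)+O(\|x-x^*\|^2)$. The second is $O(\|x-x^*\|^2)$, and the third is zero. Therefore
$$\|\bar z-z^*\|=O\big(\|(H-A)(x-x^*)\|+\|x-x^*\|^2\big).$$
This gives (3.2) when $\|H-A\|$ and $\|x-x^*\|$ are small. To obtain (3.3), substitute $x-x^*=(\bar x-x^*)-s$ in the first term and absorb $O(\|H-A\|\,\|\bar x-x^*\|)$ into the left side.

Finally, let $e=\|z-z^*\|<\rho/3$. By (3.2), $\bar z$ is within $\rho$ of $z^*$, so it is a z-solution, and $\|\bar z-z\|\le 3e/2$. Any z-solution at least as close to $z$ lies within $5e/2<\rho$ of $z^*$. It therefore solves (3.4) and equals $\bar z$. □

## 4. Updates and the Q-Superlinear Rate

We drop the index $k$ and use a bar for the index $k+1$. The updates considered in [8] are

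$$\bar H=H+\frac{(y-Hs)c^T+c(y-Hs)^T}{c^Ts}-\frac{s^T(y-Hs)\,cc^T}{(c^Ts)^2},\tag{4.1}$$

where $c$ is called the scaling vector. We use only two properties of this formula, both evident on inspection:

$$\bar Hs=y,\qquad \bar H-H=cb^T+bc^T\ \text{ for some vector } b.\tag{4.2}$$

In particular, the update preserves symmetry.

**Lemma 4.1:** Let $E$ be symmetric, let $v$ be a unit vector, and let $\bar E=E+vw^T+wv^T$ for some vector $w$. Then

$$\|\bar E\|_F^2+\|Ev\|^2\le\|E\|_F^2+2\|\bar Ev\|^2.\tag{4.3}$$

**Proof:** In an orthonormal basis beginning with $v$, the two matrices agree outside the first row and column. The squares of the entries in that row and column add up to at least $\|Ev\|^2$ for $E$, and to at most $2\|\bar Ev\|^2$ for $\bar E$. □

The next theorem is Theorem 5.2 of [8], with a slightly stronger conclusion.

**Theorem 4.2:** Assume (A1) and (A2). Fix a nonsingular symmetric matrix $M$, a constant $\mu\ge0$ and a neighborhood $N$ of $z^*$. Suppose that the algorithm uses (4.1) with vectors $c^k$ that satisfy

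$$\|Mc^k-M^{-1}s^k\|\le\mu\max\{\|z^k-z^*\|,\|z^{k+1}-z^*\|\}\,\|M^{-1}s^k\|\tag{4.4}$$

whenever $s^k\ne0$ and $z^k,z^{k+1}\in N$. If $z^0$ is sufficiently close to $z^*$ and the symmetric matrix $H_0$ is sufficiently close to $A$, then the algorithm is well defined and
$$\|z^{k+1}-z^*\|=\theta_k\|z^k-z^*\|,\qquad 0\le\theta_k\le\tfrac12,\qquad\sum_k\theta_k^2<\infty.$$
In particular, $\{z^k\}$ converges Q-superlinearly to $z^*$.

**Proof:** Put
$$e=\|z-z^*\|,\qquad E=M(H-A)M,\qquad V=\|E\|_F^2+e,$$
and let $\theta=\bar e/e$, with $\theta=0$ if $e=0$. We shall find $\delta,\gamma>0$ such that, whenever $V\le\delta$, the next iteration is well defined, $\bar e\le e/2$, and

$$\boxed{\ \bar V+\gamma\,\theta^2\le V.\ }\tag{4.5}$$

This proves the theorem. For if $V_0\le\delta$, then $V_k\le\delta$ for all $k$, and summing (4.5) gives $\gamma\sum_k\theta_k^2\le V_0$.

For small $\delta$, Lemma 3.1 applies. Thus $\bar z$ exists, $\bar e\le e/2$, $\|s\|\le2e$, and $z,\bar z\in N$. If $s=0$, then (3.2) reads $\bar e\le\frac12\|\bar x-x^*\|\le\frac12\bar e$. In that case $\bar e=0$ and $\bar H=H$, so (4.5) holds.

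Now let $s\ne0$, and take $\delta\le1$ with $\mu\delta<1$. By (4.4),
$$c^Ts=(Mc)^TM^{-1}s\ge(1-\mu e)\|M^{-1}s\|^2>0,$$
so $\bar H$ is defined. Also by (4.4), the unit vectors
$$v=\frac{Mc}{\|Mc\|},\qquad p=\frac{M^{-1}s}{\|M^{-1}s\|}$$
satisfy $\|v-p\|\le2\mu e$. From $\bar Hs=y$ and (3.1) we get

$$Ep=\frac{M(H-A)s}{\|M^{-1}s\|},\qquad \bar Ep=\frac{M(y-As)}{\|M^{-1}s\|}=O(e).\tag{4.6}$$

*The new matrix.* The second part of (4.6) gives $\|\bar Ev\|=O(e)(1+\|\bar E\|_F)$. By (4.2), $\bar E-E$ has the form $vw^T+wv^T$. Hence Lemma 4.1 yields, for a constant $C$,
$$\|\bar E\|_F^2+\|Ev\|^2\le\|E\|_F^2+Ce^2\big(1+\|\bar E\|_F^2\big).$$
Take $C\delta^2\le\frac12$. Since $\|E\|_F^2\le1$, the last inequality forces $\|\bar E\|_F^2\le3$, and so

$$\|\bar E\|_F^2+\|Ev\|^2\le\|E\|_F^2+4Ce^2.\tag{4.7}$$

*The new point.* The first part of (4.6) gives $\|(H-A)s\|=O(e)\|Ep\|$, and $\|Ep\|\le\|Ev\|+2\mu e$. Hence $\theta=O(\|Ev\|+e)$ by (3.3). That is, for a constant $\gamma>0$,

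$$\gamma\,\theta^2\le\|Ev\|^2+e^2.\tag{4.8}$$

Now add (4.7), (4.8) and $\bar e\le e/2$. The terms $\|Ev\|^2$ cancel, leaving
$$\bar V+\gamma\,\theta^2\le\|E\|_F^2+\tfrac12e+(4C+1)e^2.$$
The right side is at most $V$ once $(4C+1)\delta\le\frac12$. This proves (4.5). □

Han's Corollaries 5.3 and 5.4 follow by his choices of $M$.

**Corollary 4.3:** Assume (A1) and (A2), and let $c^k=Ds^k$ for a fixed symmetric positive definite matrix $D$. (The choice $c^k=s^k$ is Powell's symmetric update.) If $z^0$ and the symmetric matrix $H_0$ are sufficiently close to $z^*$ and $A$, then the conclusions of Theorem 4.2 hold.

**Proof:** With $M=D^{-1/2}$, the left side of (4.4) is zero. □

**Corollary 4.4:** Assume (A1) and (A2), and suppose that $A$ is positive definite. Let $c^k=y^k$, which gives the Davidon-Fletcher-Powell update. If $z^0$ and the symmetric matrix $H_0$ are sufficiently close to $z^*$ and $A$, then the conclusions of Theorem 4.2 hold.

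**Proof:** With $M=A^{-1/2}$ we have $Mc-M^{-1}s=M(y-As)$. Since $\|s\|\le\|M\|\,\|M^{-1}s\|$, estimate (3.1) gives (4.4) for suitable $\mu$ and $N$. □

## 5. Comments

(1) Under the hypotheses of Theorem 4.2, the proof also gives a rate. Applying the inequality of arithmetic and geometric means to $\theta_0^2,\dots,\theta_{k-1}^2$, we obtain
$$\|z^k-z^*\|\le\Big(\frac{V_0}{\gamma k}\Big)^{k/2}\|z^0-z^*\|,\qquad k\ge1.$$
Rates of this form are known for unconstrained problems and for nonlinear equations [9, 12, 14]. Unlike those papers, we do not compute the constants.

(2) Equality constraints require no new argument. Their indices are put in $I$, and no sign condition is imposed on their multipliers.

(3) The symmetry of $H_0$ is not written in the statement of [8, Theorem 5.2], but the proof there uses it, and the theorem is false without it. To see this, take $n=2$, $m=0$, $f(x)=\frac12\|x\|^2$ and $c=s$. For arbitrarily small $a,t>0$, let
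$$x^0=-t\,(1,a),\qquad H_0=\begin{bmatrix}1&0\\2a&1+2a^2\end{bmatrix},\qquad R=\frac1{\sqrt{1+a^2}}\begin{bmatrix}a&-1\\1&a\end{bmatrix}.$$
The quadratic program depends only on the symmetric part of $H_0$, which is positive definite, and it gives $s^0=y^0=(t,0)$. With $\kappa=a/\sqrt{1+a^2}$, we find
$$x^1=(0,-ta)=\kappa Rx^0,\qquad H_1=\begin{bmatrix}1&-2a\\0&1+2a^2\end{bmatrix}=RH_0R^T.$$
For this $f$, the iteration commutes with rotations and with scalings of $x$. Hence $x^k=\kappa^kR^kx^0$ for all $k$, and the convergence is only linear.
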